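# Shared Index Meets Perceptron: A Polynomial Dimension Lower Bound for State-Independent Tabular HyperAgent

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperAgent explores by acting greedily on a value function that depends on a random index of dimension $M$. Its tabular regret guarantee needs only logarithmic $M$, but draws an independent index at every state. We show that the guarantee does not extend to the state-independent variant, in which one index per episode drives all actions and Bellman targets. We construct two-action instances with $S$ states per stage that satisfy the Dirichlet assumption of the original analysis, with horizon and prior strength polynomial in $S$. For a small absolute constant $c>0$, every $M\le S^c$ and the prescribed tuning, a shared Gaussian index has Bayesian regret at least $K/\mathrm{poly}(S)$ after $K$ episodes, for all $\mathrm{poly}(S)\le K\le\exp(S^c)$. The instance makes the agent run a perceptron on its own perturbations, which cancels the noise in the value of the optimal action. Conversely, a shared Gaussian index recovers the original leading regret term once $M$ is nearly linear in the number of state-action pairs.

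## 1. Introduction

A hypermodel represents uncertainty by a function $f_\theta(x,\xi)$ of an input $x$ and a random index $\xi\in\mathbb R^M$. One draw of $\xi$ is meant to give one plausible value function. Memory and computation grow with $M$, so the approach is attractive when a small index suffices.

Li et al. (2024) support this idea with HyperAgent. For tabular problems with $S$ states per stage, $A$ actions and horizon $H$, they give a Bayesian regret bound of $\tilde O(H^2\sqrt{SAK})$ with $M=O(\log(SAHK))$. Their analysis uses *state-dependent* sampling, so each episode consumes $SHM$ independent Gaussian variables. They also define *state-independent* sampling, which consumes only $M$, and report that the two schemes perform almost identically on DeepSea. Their posterior approximation lemma holds for both. This suggests a stronger theorem:

> *Does one index of logarithmic dimension, shared by all states, suffice for efficient exploration?*

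### 1.1 Key Contributions

The answer is no, even under the assumptions of the original regret theorem.

- *Polynomial lower bound.* On two-action Dirichlet instances with polynomially large horizon and prior strength, a shared Gaussian index of dimension at most $S^c$ has linear regret for exponentially many episodes (Corollary 4.3). The slope is inverse polynomial. We have not optimized $c$, and it is very small.
- *Permanent failure for bounded indices.* If the index times the noise scale has norm at most $HS^c$, the same regret rate persists forever, however the indices are chosen (Theorem 4.2).
- *Polynomial upper bound.* If at most $G$ states share each Gaussian index, then $M=O(GA\log(SAHK))$ suffices (Theorem 4.4). With two actions, the dimensions needed by the two schemes are therefore exponentially separated.

| Gaussian index, $A=2$ | Dimension | Bayesian regret |
|---|---|---|
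| One per state (Li et al., 2024; Theorem 4.4) | $C\log(SHK)$ | $\tilde O(H^2\sqrt{SK})$ |
| Shared (Corollary 4.3) | at most $S^c$ | at least $K/\mathrm{poly}(S)$ |
| Shared (Theorem 4.4) | $CSH\log(SHK)$ | $\tilde O(H^2\sqrt{SK})$ |

*Table 1. Upper bounds show the leading term. The lower bound holds on the instances of Section 3, for $\mathrm{poly}(S)\le K\le \exp(S^c)$.*

### 1.2 Related Works

Randomized value iteration with independent noise has Bayesian and worst-case guarantees (Osband et al., 2019; Russo, 2019). Sharing noise need not be harmful: Xiong et al. (2022) obtain near-optimal regret from a single Gaussian seed. Their seed is multiplied by positive count-based coefficients, which cannot cancel, whereas HyperAgent's coefficients are learned random vectors. Cassel and Rosenberg (2026) need only logarithmically many ensemble members, but take a quantile inside every backup. Janz et al. (2019) showed that propagating marginal uncertainty does not ensure exploration.

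The closest lower bound that we know is that of Janz et al. (2026). For linear bandits on the $d$-dimensional unit ball, an ensemble with at most $d/2$ members can have linear regret, because its actions stay in the span of its initialization. That argument depends on generalization between actions, which tabular HyperAgent does not perform. In linear bandits, dimension $O(d\log K)$ suffices for index sampling (Li et al., 2025), and refreshing the perturbations reduces the ensemble size further (Hwang and Oh, 2026). Our upper bound combines the covariance-tracking idea of Li et al. (2025) with the stochastic optimism of Osband et al. (2019).

**Attacks on sketches.** HyperAgent's perturbations form a linear sketch. An adaptive adversary can break such sketches with polynomially many queries (Hardt and Woodruff, 2013; Ahmadian et al., 2025), and this motivated our construction. Here, however, the environment is a fixed MDP that never sees the sketch. The attack must be carried out by the agent's own greedy choices. Our last step adapts the perceptron argument of Novikoff (1962).

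## 2. Reinforcement Learning & Hypermodel

We use the setting of Li et al. (2024). An episode passes through stages $0,\dots,H-1$, each with $S$ states and $A$ actions. The rewards $r\in[0,1]$ and the initial distribution are known. The transition vectors are independent, with
$$P_{sa}\sim\mathrm{Dirichlet}(\beta\bar P_{sa}),\qquad \beta\ge3,$$
where the *nominal* vector $\bar P_{sa}$ is supported on the next stage. An *instance* specifies these data. The regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k\le K}\big[V^\star(s_{k,0})-V^{\pi_k}(s_{k,0})\big].$$

### 2.1 Hypermodel

Each pair $(s,a)$ has a prior vector $z_{0,sa}$ and receives a new perturbation $z$ at each visit. All these vectors are independent and uniform on the unit sphere of $\mathbb R^M$. Let $N_{sa}$ and $N_{sas'}$ count visits and transitions in earlier episodes, and put
$$X_{sa}=\sqrt\beta\,z_{0,sa}+\sum_{\text{earlier visits to }(s,a)}z .$$
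We use prior mean $H$, noise scale $\sigma$ and prior variance $\sigma^2/\beta$. In episode $k$, tabular HyperAgent is greedy, with a fixed tie-breaking rule, for the solution of
$$Q_k(s,a)=\frac{\beta H+\sum_{s'}N_{sas'}\,(r+V_k(s'))+\sigma\langle\xi_k(s),X_{sa}\rangle}{N_{sa}+\beta}.\tag{1}$$
Here $V_k=\max_aQ_k$, and the terminal value is zero. The prescribed tuning is $\sigma=\sqrt6H$ and $\xi_k(s)\sim N(0,I_M)$.

The index is *shared* if $\xi_k(s)=\xi_k$ for all $s$. An *index rule* chooses $\xi_k$ from the past and from fresh randomness, before the initial state of episode $k$ is drawn.

## 3. Instance design

Let $b$ be a large absolute integer, and let $\Lambda$ be a sufficiently large integer. Set
$$T=\Lambda^{48},\quad \Gamma=\Lambda^{120},\quad \rho=\Gamma^{-4},\quad \ell=\Gamma^{24},\quad \lambda=\Gamma^{120},\quad \beta=\lambda^b,\quad H=\beta^3,$$
$$J=T\beta^2,\quad \theta=J^{-1/2},\quad n=\lambda\beta,\quad p=\frac{\sqrt n}{\beta},\quad w=\frac{\theta\sqrt n}{\Gamma^{7}},\quad d=\frac{wJ}{n},\quad D=\rho\lambda^2d .$$
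Then $d=\Gamma^{-67}\sqrt{T\beta}$ and $D$ are integers, and
$$\rho w\sqrt{\ell/n}=\Gamma\theta.\tag{2}$$

There are three *lanes*, called top, middle and bottom, each with one state per stage. Both actions move along the lane, with reward $1$, $1/2$ and $0$ respectively. All other rewards are zero. An episode starts at the *root* with probability $\eta=H^{-8}$, and otherwise in a uniformly chosen lane. The remaining nominal transitions are as follows.

| State | Stage | Action 1 | Action 2 |
|---|---|---|---|
| root | 0 | bottom w.p. $1/2$, corridor w.p. $w$, entry w.p. $\rho w$, otherwise top | middle |
| corridor | 1 to 5 | next state; from the last, the head of a uniform chain | exit |
| entry | 1 | uniform screen | exit |
| screen $i\le D$ | 2 | gate $i$ | exit |
| gate $i\le D$ | 3 | junction | top |
| junction | 4 | uniform switch | exit |
| switch $i\le d$ | 5 | bottom w.p. $p$, otherwise the head of chain $i$ | bottom w.p. $p$, otherwise top |
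| chain $i\le d$ | 6 to $\ell+5$ | next state; from the last, top | exit |

An *exit* leads to the bottom lane. The states in the table other than the root are *interior*. We pad each stage with unreachable states to obtain $S=D+4$.

A *pull* is a use of action 1 at the root. A *hit* is a transition from a switch into its chain. Let $p_0$ be the true probability that a pull leads directly to the bottom lane. A kernel is *typical* if every transition probability is within a factor $1\pm\beta^{-1/5}$ of its nominal value and
$$\tfrac12-2\theta\le p_0\le\tfrac12-\theta .$$
For a typical kernel, pulling is optimal.

## 4. Theoretical insights and analysis

**The key lemma.** With inverse polynomial probability, the agent abandons the optimal action for good.

**Lemma 4.1 (Finitely many pulls).** *Fix a typical kernel. Let $M\le\Lambda$ and $\sigma>0$, and use any shared index rule with $\sigma\|\xi_k\|\le\Lambda H$ for all $k$. With probability at least $c_0/J$, the agent makes fewer than $J$ pulls over all episodes. Here $c_0>0$ is an absolute constant.*

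**Understanding the construction.** Through the corridor, the estimated value of a pull contains the average of the chains' noise vectors. A switch chooses its chain roughly when that chain's vector has positive inner product with $\xi_k$. The resulting hit raises the chain's count and shrinks its vector. Each pull therefore moves the average in the direction $-\xi_k$.

After some bad luck, the agent pulls only when $\xi_k$ has a positive margin against the total noise vector. Each pull is thus a perceptron update, and the number of updates is bounded.

The other parts make this mechanism work. Screens have counts far below $\beta$, so (1) hides the switches from the root. Long chains make the chain noise dominate a switch's own noise. The risk $p$ makes rarely used switch actions optimistic, so that they are not starved. Gates let the optimal policy avoid that risk.

**Regret bounds.** The lemma yields our main result.

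**Theorem 4.2.** *There is an absolute constant $C$ such that, for all sufficiently large $\Lambda$, the instance of Section 3 has $A=2$ and $\Lambda\le S,H,\beta\le\Lambda^C$, and the following holds. Run (1) with any $M\le\Lambda$, any $\sigma>0$ and any shared index rule satisfying $\sigma\|\xi_k\|\le\Lambda H$. Then*
$$\mathrm{Regret}(K)\ge\Lambda^{-C}K\qquad\text{for all }K\ge\Lambda^C .$$

**Corollary 4.3.** *On the same instance, use shared indices $\xi_k\sim N(0,I_M)$, independent across episodes, with $M\le\Lambda$ and $0<\sigma\le H\sqrt\Lambda/3$. Then*
$$\mathrm{Regret}(K)\ge\tfrac12\Lambda^{-C}K\qquad\text{for }\Lambda^C\le K\le e^\Lambda .$$

**Theorem 4.4.** *Take any instance of Section 2, and partition its states into groups of size at most $G$. In each episode, give each group an independent $N(0,I_M)$ index. Let $\sigma=\sqrt6H$ and $L=\log(3SAHK)$. For an absolute constant $C'$, if $M\ge C'GAL$, then*
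$$\mathrm{Regret}(K)\le C'H^2\sqrt{SAKL}+C'\beta H^3SAL^{3/2}.$$

**Remark 4.5.** Take $K$ to be a large power of $\Lambda$ in Corollary 4.3. It follows that, with the prescribed tuning, a shared Gaussian index of dimension $(SHK)^{o(1)}$ admits no regret bound $\mathrm{poly}(S,A,H,\beta)K^{1-\varepsilon}$ for any $\varepsilon>0$. On the same instance, state-dependent sampling has regret $\Lambda^{O(1)}\sqrt K$ with logarithmic dimension.

The failure is not caused by inaccurate variances. If $M=\Lambda$ and $K\le e^{\sqrt\Lambda}$, Lemma 4.1 of Li et al. (2024) keeps every pair's noise variance within a factor $1\pm\frac12$ of $\sigma^2/(N_{sa}+\beta)$, with probability at least $1-e^{-\sqrt\Lambda}$.

## 5. Conclusion and future directions

The logarithmic index dimension of tabular HyperAgent depends on independence across states. With one shared Gaussian index and the prescribed tuning, polynomial dimension is necessary and sufficient for $\sqrt K$ regret with polynomial dependence on the instance parameters.

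The correct exponent remains open, as does the case of constant $\beta$. Our lower bound concerns exact tabular updates with the same index in actions and targets. It does not cover neural implementations, including the default one of Li et al. (2024), which resamples the target index for each transition.

## A. Proof of Lemma 4.1

**Conventions.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The notation $O^*(\cdot)$ also hides a power of $\lambda$ whose exponent does not depend on $b$. We fix $b$ so that $\lambda$ and each of the finitely many hidden factors are at most $\beta^{1/20}$. We then take $\Lambda$ large. We write $x\approx y$ for $x=y(1+O^*(\beta^{-1/5}))$.

Put $\zeta=\sigma\xi_k/H$, $q=Q_k/H-1$ and $v=\max_aq$. Then $\|\zeta\|\le\Lambda$, and (1) becomes
$$q(s,a)=\frac{\sum_{s'}N_{sas'}\,(r/H+v(s'))+\langle\zeta,X_{sa}\rangle}{N_{sa}+\beta}.\tag{3}$$
We stop the process at the end of the episode containing the $J$-th pull, if there is one.

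### A.1 The good event

We use the vector Azuma inequality (Pinelis, 1994). If a Euclidean martingale starts at zero and its increments have norms at most $a_i$, then its norm ever exceeds $x(\sum a_i^2)^{1/2}$ with probability at most $2e^{-x^2/2}$.

For a set of pairs, let $Z(m)$ be the sum of the first $m$ perturbations drawn at visits to that set. We pad with independent draws if the visits end. This is a random walk, and disjoint sets give independent walks. We pad the transition outcomes of each pair in the same way. Let $Z_i$ be the walk for the action-1 pairs of chain $i$.

The event $\mathcal E$ consists of the following statements.

**(E1)** For every single pair, every chain, and the union of the chains' action-1 pairs,
$$\|Z(m')-Z(m)\|\le\tfrac\Lambda2\sqrt{m'-m}\qquad(0\le m<m'\le\beta^4).$$
For single pairs, also $\|Z(m)\|\le\sqrt m\log m$ when $m>\beta^4$. In particular, $\|X_{sa}\|\le\Lambda\sqrt{N_{sa}+\beta}$ when $N_{sa}\le\beta^4$.

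**(E2)** Whenever $N_{sa}\le J$,
$$|N_{sas'}-N_{sa}P_{sa}(s')|\le\Lambda\big(\sqrt{N_{sa}P_{sa}(s')}+1\big).$$

**(E3)** The sum of the screens' action-1 prior vectors has norm at most $\Lambda\sqrt D$.

**(E4)** For each $m\le\beta^4$, the empirical law of $Z_1(m),\dots,Z_d(m)$ is within $\beta^{-1/5}$ of their common law on every intersection of two half-spaces. The same holds for the $D$ differences $z_{0,s1}-z_{0,s2}$ at the gates.

**(E5)** The four martingales marked (E5) below satisfy the Azuma bound with $x=\Lambda$.

**(E6)** In every episode that starts at the root, every greedy action in every lane has count at least $H^5$.

Statements (E1) to (E5) fail with probability smaller than any fixed power of $1/\beta$. This follows from union bounds and the Azuma, Bernstein and Vapnik–Chervonenkis inequalities. For (E4), the VC dimension is $O(\Lambda)$ and $d\beta^{-2/5}\ge\beta^{1/20}$.

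For (E6), call an episode *unsettled* for a lane if some greedy action in that lane has count below $H^5$. This is determined before the initial state is drawn. With probability at least $1/4$, the episode starts in that lane and raises such a count. This can happen at most $2H^6$ times per lane. The expected total number of unsettled episodes is therefore at most $24H^6$, and (E6) fails with probability at most $24H^6\eta$. Hence
$$\mathbb P(\mathcal E^c)\le25H^{-2}.$$

On $\mathcal E$, in an episode starting at the root, each greedy lane backup differs from the exact backup by at most $H^{-2}$. Consequently, up to stage $\ell+6$,
$$v(\text{top}),\ v(\text{middle}),\ v(\text{bottom})\text{ are within }\beta^{-2}\text{ of }0,\ -\tfrac12,\ -1.\tag{4}$$

**Bad luck.** Let $B_j$ count the bottom outcomes among the first $j$ outcomes of the root's action 1. Define
$$\mathcal U=\{B_j\ge(j+\beta)(\tfrac12+2\theta)\text{ for all }\beta^2\le j\le J\}.$$
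At $j=\beta^2$, the inequality requires an excess of at most $\beta$ over the mean. By Berry–Esseen, this has probability $\Omega(1)$.

Independently, the next $J-\beta^2$ outcomes have bottom frequency at least $\frac12+2\theta$ with probability $\Omega(1)$. In that case, some cyclic shift of them has frequency at least $\frac12+2\theta$ on every prefix: start after a minimum of the centered partial sums. Exchangeability gives $\mathbb P(\mathcal U)=\Omega(1/J)$, and so $\mathbb P(\mathcal E\cap\mathcal U)=\Omega(1/J)$.

From now on, assume that $\mathcal E\cap\mathcal U$ holds and that $J$ pulls occur. We derive a contradiction. "Pull $j$" is the pull preceded by exactly $j$ pulls. We consider $\beta^2\le j<J$ and write $t=j/J\in[1/T,1]$. Conditional probabilities at a pull are taken just after the root action is chosen.

### A.2 Counts and exits

At an interior pair, the noise term in (3) is at most $\Lambda^2/\sqrt\beta=\Lambda^2\Gamma^{-60}p$ in absolute value. At a switch, (E2) gives
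$$\frac{N_{sa,\mathrm{bottom}}}{N_{sa}+\beta}=\frac{pN_{sa}}{N_{sa}+\beta}+O^*(\beta^{-7/10}).\tag{5}$$
By (4), an exit has value at most $\Lambda^2/\sqrt\beta$. Backward induction now shows that, in every episode starting at the root,
$$|v(s)|,\ |q(s,1)|\le\begin{cases}p/4&\text{on the chains},\\3p&\text{at all interior states}.\end{cases}\tag{6}$$
An exit with count at least $10\sqrt n=10p\beta$ has value below $-4p$. So each exit is used at most $10\sqrt n=O^*(\sqrt\beta)$ times.

Let $h_i$ be the number of earlier hits on chain $i$, and put $n_i=tn+h_i$. Typicality, (E2) and the exit bound give the following at pull $j$.

- The action-1 counts are $\approx wj$ in the corridor and $\approx\rho wj$ at the entry.
- The entry has led to each screen $\approx t\beta/\lambda$ times. Thus all screen and gate counts are at most $2\beta/\lambda$.
- The corridor has led to each chain $\approx tn$ times, and $h_i\le2\rho tn$.
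- Every action-1 count in chain $i$ is $\approx n_i$.

Let $Y_i$ be the current value of the walk $Z_i$, and put $u_i=Y_i/\sqrt{\ell n}$. By (E1), $\|u_i\|\le\Lambda\sqrt t$ at pull $j$ and at all earlier times. Define
$$U_j=\frac1{\rho dn}\sum_{\text{hits before pull }j}u_i,$$
where each summand belongs to the chain that was hit and is evaluated just before that hit. Then
$$\|U_j\|\le2\Lambda t^{3/2}.\tag{7}$$

Call pull $j$ *regular* if its conditional probability of using an exit is at most $\rho w\beta^{-1/4}$. There are $O^*(\sqrt\beta)$ exits, so they are used $O^*(\beta)$ times in total. Apply (E5) to the centered exit indicators. The conditional probabilities then sum to at most $O^*(\beta)+\Lambda\sqrt J=O^*(\beta)$. Since $1/(\rho w)=O^*(\sqrt\beta)$,
$$\text{the number of irregular pulls is }O^*(\beta^{-1/4})J.\tag{8}$$

Call a chain *clear* if none of its exits is greedy. At a regular pull, action 1 is greedy at the entry and throughout the corridor. Moreover, all but a fraction $2\beta^{-1/4}$ of the chains are clear, and action 1 is greedy at all but that fraction of the screens.

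### A.3 Every regular pull has a margin

**Lemma A.1.** *At a regular pull $j$,*
$$q(\mathrm{root},1)=\frac{-B_j+\langle\zeta,X_{\mathrm{root},1}\rangle}{j+\beta}-\frac{\Gamma\theta}{t^2}\langle\zeta,U_j\rangle+O(\theta/\Gamma).$$

*Proof.* **Step 1: chains.** Unroll (3) along a clear chain $i$. Since $\beta/n_i\le T/\lambda$, each of the $\ell$ terms $\langle\zeta,X_{s1}\rangle$ has coefficient $n_i^{-1}(1+O(\ell T/\lambda))$. Replacing these coefficients by $1/n_i$ costs $O(\Lambda^2\ell^2T^2/(\lambda\sqrt n))$. Dropping the prior vectors costs at most $\Lambda\ell T/\sqrt{\lambda n}$. Therefore
$$v(\text{head of chain }i)=\langle\zeta,Y_i\rangle/n_i+O(n^{-1/2}).\tag{9}$$

**Step 2: the corridor.** For every chain, clear or not, the head value and $\langle\zeta,Y_i\rangle/n_i$ are both $O^*(\beta^{-1/2})$. The corridor's own noise is $O^*(\beta^{-3/4})$, and it gives each chain weight $\approx1/d$. The value of its first state is thus
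$$v(\text{corridor})=\frac1d\sum_i\frac{\langle\zeta,Y_i\rangle}{n_i}+O(n^{-1/2}).$$
We expand using
$$\Big|\frac1{n_i}-\frac1{tn}+\frac{h_i}{(tn)^2}\Big|\le\frac{4\rho^2}{tn}.$$
The remainder contributes at most $4\rho^2\Lambda^2\sqrt{\ell T/n}\le\Gamma^5/\sqrt n$. By (E1), $\|\sum_iY_i\|\le\Lambda\sqrt{\ell dn}$, so the term $1/(tn)$ contributes $O^*(\beta^{-3/4})$.

For the last term, a hit on chain $i$ adds $Y_i$ to $\sum_ih_iY_i$, and a perturbation $z$ added to $Y_i$ adds $h_iz$. Hence
$$\sum_ih_iY_i=\rho dn\sqrt{\ell n}\,U_j+R,$$
where $R$ is the sum of the terms $h_iz$. Apply (E5) to the increments $\min(h_i,n)z$ over the first $2\ell dn$ such perturbations. It gives $\|R\|\le\Lambda n\sqrt{2\ell dn}$, which also contributes $O^*(\beta^{-3/4})$. So
$$v(\text{corridor})=-\rho\sqrt{\ell/n}\;t^{-2}\langle\zeta,U_j\rangle+O(\Gamma^5/\sqrt n).$$

**Step 3: the screens.** Consider action 1 at a screen, or either action at a gate. Its count is at most $2\beta/\lambda$, so (3), (6) and (E1) give
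$$q(s,a)=\langle\zeta,z_{0,sa}\rangle/\sqrt\beta+O(\Lambda^2/\sqrt n).\tag{10}$$
Average over the screens as in Step 2 and apply (E3). This gives $v(\text{entry})=O(\Lambda^2/\sqrt n)$.

**Step 4: the root.** In (3), the corridor has weight $\approx w$ and the entry has weight $\approx\rho w$. The claim follows from (2), (4) and $w/\sqrt n=\Gamma^{-7}\theta$. ∎

Put $m_1=X_{\mathrm{root},1}/(j+\beta)$. With $N=N_{\mathrm{root},2}$, put
$$m_2=\begin{cases}X_{\mathrm{root},2}/(N+\beta)&\text{if }N+\beta\ge\beta^2/(4\Lambda^4)\text{ and }N\le\beta^4,\\0&\text{otherwise}.\end{cases}$$
By (3) and (4),
$$q(\mathrm{root},2)=-\frac12+\frac{\beta/2+\langle\zeta,X_{\mathrm{root},2}\rangle}{N+\beta}+O(\beta^{-2})\ge-\frac12+\langle\zeta,m_2\rangle-O^*(\beta^{-2}).$$
Indeed, below the stated range of $N$ we have $|\langle\zeta,X_{\mathrm{root},2}\rangle|\le\beta/2$. Above it, the noise is $O^*(\beta^{-2})$ by (E1).

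Define $y_j=t^2(m_1-m_2)/\theta$. At a pull, $q(\mathrm{root},1)\ge q(\mathrm{root},2)$. Lemma A.1 and $\mathcal U$ therefore give, at every regular pull,
$$\langle\zeta,\,y_j-\Gamma U_j\rangle\ge t^2.\tag{11}$$

**Lemma A.2.** *For some $V=O(\Lambda^6T)$, we have $\|y_j\|^2\le V$, and the squared increments of $(y_j)$ along any subsequence sum to at most $V$.*

*Proof.* Take one pair at counts $N<N'\le\beta^4$, with vectors $X$ and $X'$. Put $a=1/(N+\beta)$ and $a'=1/(N'+\beta)$. By (E1), $\|aX\|\le\Lambda\sqrt a$ and
$$\|a'X'-aX\|\le\Lambda a'\sqrt{N'-N}+\Lambda\frac{a-a'}{\sqrt a}\le2\Lambda\sqrt{a-a'}.$$
These squared bounds telescope. For $m_1$, and for $m_2$ within its range, we have $a\le4\Lambda^4T\theta^2$. Truncating $m_2$ adds at most two jumps. Finally, multiplying by the monotone factor $t^2\le1$ changes the bounds by at most a constant factor. ∎

By (7), (11) and Lemma A.2, a regular pull satisfies
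$$\|\zeta\|\ge\frac{1}{3\Lambda\Gamma T^2}\ge\Gamma^{-2}.\tag{12}$$
Let $e_j=\zeta/\|\zeta\|$ at regular pulls, and let $e_j$ be any unit vector otherwise.

### A.4 Hits follow the index

**Lemma A.3.** *There are $g_j\in[0,2\Gamma/J]$, equal to zero at irregular pulls and of size $\Omega(\sqrt t\,\Lambda^{-3/2}\Gamma/J)$ at regular pulls, such that*
$$\Big\|\Gamma U_j-\Gamma U_{\beta^2}-\sum_{\beta^2\le j'<j}g_{j'}e_{j'}\Big\|\le\Lambda^{-4}\qquad(\beta^2\le j<J).$$

*Proof.* In Steps 1 to 3, fix a regular pull and write $e=e_j$.

**Step 1: the gates.** For a fixed unit vector $e$, the variable $\langle e,z_{0,s1}-z_{0,s2}\rangle$ is symmetric, is bounded by 2, and has second moment $2/M$. It is thus at least $M^{-1/2}$ with probability at least $1/(8M)$.

By (E4), which is uniform in $e$, and by (10) and (12), action 1 is greedy at a fraction at least $1/(9\Lambda)$ of the gates. So the junction is reached with conditional probability $\rho wr_j$, where
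$$\frac1{10\Lambda}\le r_j\le2 .$$
By regularity, its exit is not greedy.

**Step 2: the switches.** Consider a switch action. Let $v'$ be the value of its successor other than the bottom lane, and put $m=N_{sa}+\beta$. By (3), (4) and (5),
$$q(s,a)-(v'-p)=\frac{\beta(p-v')+\langle\zeta,X_{sa}\rangle}{m}+O^*(\beta^{-7/10}).$$
By (4) and (6), $\beta(p-v')\in[\frac34\sqrt n,\frac54\sqrt n]$. Also
$$\frac{\sqrt n}{2m}-\frac{\Lambda^2}{\sqrt m}\ge-\frac{\Lambda^4}{2\sqrt n}\qquad\text{for all }m>0 .$$
Hence $q(s,a)-(v'-p)$ is always at least $-\Lambda^4/\sqrt n$. When $N_{sa}\ge\rho^2n$, it is at most $2\Gamma^8/\sqrt n$.

Call a switch *fresh* if its greedy action has count below $\rho^2n$. Suppose that switch $i$ is not fresh and that its chain is clear. Apply the upper bound to the greedy action and the lower bound to the other action. Together with (9), this gives
$$\text{action 1 greedy}\Rightarrow\langle\zeta,u_i\rangle\ge-8\Gamma^{-4},\qquad \text{action 2 greedy}\Rightarrow\langle\zeta,u_i\rangle\le8\Gamma^{-4}.$$

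Let $u_i^\circ=Z_i(\lfloor\ell tn\rfloor)/\sqrt{\ell n}$. The number of summands in $Y_i$ is within $3\rho\ell n$ of $\lfloor\ell tn\rfloor$. Thus (E1) gives $\|u_i-u_i^\circ\|\le\Lambda\Gamma^{-2}$. By (12), whenever $|\langle e,u_i^\circ\rangle|>2\Lambda\Gamma^{-2}$, action 1 is greedy exactly when $\langle e,u_i^\circ\rangle>0$.

**Step 3: averaging.** For fixed $j$, the vectors $u_i^\circ$ are i.i.d. and rotation invariant. By Berry–Esseen, their projection on a fixed unit vector is within $O^*(\beta^{-1/2})$ of $N(0,t/M)$ in Kolmogorov distance. By (E4), the fraction of $i$ with $|\langle e,u_i^\circ\rangle|\le2\Lambda\Gamma^{-2}$ is therefore $O(\Lambda^{26}\Gamma^{-2})$.

For a fixed unit vector $f$, rotation invariance and the same normal approximation give
$$\mathbb E\big[u^\circ\mathbf 1\{\langle f,u^\circ\rangle>0\}\big]=\kappa_tf,\qquad\Omega(\sqrt{t/\Lambda})\le\kappa_t\le1 .$$
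To pass to the empirical mean, project on any unit vector and integrate the two tails over $[0,\Lambda]$ using (E4). The sample lies in the ball of radius $\Lambda$, and the population tails beyond $\Lambda$ contribute $O(e^{-\Lambda^2/2})$. So, uniformly in $e$,
$$\frac1d\sum_iu_i^\circ\mathbf 1\{\langle e,u_i^\circ\rangle>0\}=\kappa_te+O^*(\beta^{-1/5}).$$

Let $f_j$ be the conditional probability of reaching a fresh switch. Each switch is reached with probability $\approx\rho wr_j/d$, its action 1 produces a hit with probability $\approx1$, and $w/(dn)=1/J$. The conditional mean of $U_{j+1}-U_j$ is therefore
$$\frac{r_j}J\Big(\kappa_te_j+O(\Lambda^{27}\Gamma^{-2})\Big)+O\Big(\frac{\Lambda f_j}{\rho dn}\Big).$$
Set $g_j=\Gamma r_j\kappa_t/J$.

**Step 4: summing the errors.** Fresh switches are visited at most $2d\rho^2n$ times. Applying (E5) to the centered indicators of these visits gives $\sum f_j\le3\rho^2dn$. Their total contribution to $U$ is thus $O(\Lambda\rho)$.

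At an irregular pull, the conditional mean has norm at most $2\Lambda/J$. By (8), these pulls contribute $O^*(\beta^{-1/4})$.

Finally, apply (E5) to the centered increments of $U$, with $u_i$ replaced by $u_i\mathbf 1\{\|u_i\|\le\Lambda\}$. This truncation is inactive on our event. The martingale contributes at most $2\Lambda^2\sqrt J/(\rho dn)=O^*(\beta^{-1/2})$.

After multiplication by $\Gamma$, the total error is $O(\Lambda^{27}/\Gamma)\le\Lambda^{-4}$. ∎

### A.5 The perceptron argument

**Lemma A.4.** *Let $e_j$ be unit vectors, $g_j\in[0,\alpha]$, $\gamma_j\ge0$ and $W_{j+1}=W_j+g_je_j$, for finitely many $j\ge0$. Suppose that the squared increments of $(y_j)$ along every subsequence sum to at most $V$. Suppose also that $\langle e_j,y_j-W_j\rangle\ge\gamma_j-\alpha$ whenever $g_j>0$. Then*
$$\sum_jg_j\gamma_j\le\|y_0-W_0\|^2+5\alpha\sum_jg_j+3(V/\alpha)^2 .$$

*Proof.* Extend $(y_j)$ by repeating its last term. Put $\tilde y_0=y_0$. Put $\tilde y_j=y_j$ if $\|y_j-\tilde y_{j-1}\|>\alpha$, and $\tilde y_j=\tilde y_{j-1}$ otherwise. Every jump of $\tilde y$ exceeds $\alpha$, so its total variation $F$ is at most $V/\alpha$.

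Let $x_j=\tilde y_j-W_j$. When $g_j>0$, we have $\langle e_j,x_j\rangle\ge\gamma_j-2\alpha$. Hence
$$\|x_{j+1}\|^2\le\|x_j\|^2-2g_j\gamma_j+5\alpha g_j+2\|x_{j+1}\|\,\|\tilde y_{j+1}-\tilde y_j\|.$$
Put $E=\|x_0\|^2+5\alpha\sum g_j$ and $\bar x=\max_j\|x_j\|$. Summing over prefixes gives $\bar x^2\le E+2\bar xF$, so $\bar x\le\sqrt E+2F$. Summing over all $j$ gives
$$2\sum_jg_j\gamma_j\le E+2\bar xF\le2E+5F^2.\qquad∎$$

Apply the lemma starting at $j=\beta^2$, with $W_{\beta^2}=\Gamma U_{\beta^2}$, $\alpha=\Lambda^{-4}$ and $\gamma_j=t^2/\Lambda$. Its hypotheses follow from (11), the bound $\|\zeta\|\le\Lambda$, and Lemmas A.2 and A.3.

By (8), at least $J/4$ regular pulls have $t\ge1/2$. The left side is thus
$$\Omega(\Gamma\Lambda^{-5/2})=\Omega(\Lambda^{117.5}).$$
By (7) and Lemma A.2, the right side is
$$O\big(\Lambda^6T+\Lambda^2\Gamma^2T^{-3}+\Gamma\Lambda^{-4}+\Lambda^{20}T^2\big)=O(\Lambda^{116}).$$
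This is a contradiction for large $\Lambda$, and Lemma 4.1 follows. ∎

## B. Proofs of the regret lower bounds

**Proof of Theorem 4.2.** Every positive nominal probability has reciprocal $O^*(\sqrt\beta)$. Write each Dirichlet vector as normalized independent Gamma variables. Gamma concentration shows that the multiplicative conditions in typicality fail with probability smaller than any fixed power of $1/\beta$. Also, $p_0\sim\mathrm{Beta}(\beta/2,\beta/2)$ has density at least 1 on $[\frac12-2\theta,\frac12-\theta]$. So the kernel is typical with probability at least $\theta/2$.

Fix a typical kernel. Consider the policy that pulls, never exits, and takes action 2 at the gates. It is in the top lane by stage $\ell+6$ with probability $1-p_0$. Its value is thus at least $(\frac12+\theta)(H-\ell-6)$. Action 2 at the root has value $(H-1)/2$, so each use of it costs at least $\theta H/2\ge1$.

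Let $K\ge4J/\eta$. With probability at least $1-e^{-J/2}$, at least $\eta K/2$ episodes start at the root. By Lemma 4.1, with probability at least $c_0/(2J)$, at least $\eta K/4$ episodes take action 2 there. Every episode has nonnegative regret, so
$$\mathrm{Regret}(K)\ge\frac\theta2\cdot\frac{c_0}{2J}\cdot\frac{\eta K}4 .$$
All parameters and their reciprocals are bounded by a fixed power of $\Lambda$. ∎

**Proof of Corollary 4.3.** Gaussian concentration gives $\mathbb P(\|\xi_k\|>3\sqrt\Lambda)\le e^{-2\Lambda}$. So, with probability at least $1/2$, the first $K\le e^\Lambda$ indices all have norm at most $3\sqrt\Lambda$. Given this event, they are i.i.d. truncated Gaussians, independent of all other randomness. Theorem 4.2 applies to that index rule, and regret is nonnegative on the complementary event. ∎

## C. Proof of Theorem 4.4

We use two published facts.

**Random projection** (a special case of Li, 2024, Theorem 1). Let $z_1,\dots,z_m$ be independent and uniform on the unit sphere of $\mathbb R^M$, and let $x\in\mathbb R^m$ be a fixed unit vector. Then $\big|\|\sum x_iz_i\|^2-1\big|\le\frac14$, except with probability at most $(1+m)e^{-M/320}$.

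**Gaussian and Dirichlet comparison** (Osband et al., 2019, Lemma 4). Let $P$ be Dirichlet with total parameter $a\ge3$, and let $f$ be a fixed vector. Let $Y$ be Gaussian with mean at least $\mathbb E\langle P,f\rangle$ and variance at least $3\,\mathrm{Span}(f)^2/a$. Then $\mathbb E\varphi(Y)\ge\mathbb E\varphi(\langle P,f\rangle)$ for every increasing convex $\varphi$.

**Step 1: covariance.** Let $\mathcal F_k$ contain the observations, prior vectors and perturbations available before episode $k$. Let $\mathcal A_k\in\mathcal F_k$ be the event that, in every group, the Gram matrix of the vectors $X_{sa}/\sqrt{N_{sa}+\beta}$ has spectrum in $[\frac12,\frac32]$.

Generate each pair's perturbations in advance. A group has at most $K^{GA}$ possible count vectors, and its coefficient sphere has a $\frac14$-net of size at most $9^{GA}$. The first fact and a union bound give $\mathbb P(\mathcal A_k^c)\le1/(HK)$. Episodes in which $\mathcal A_k$ fails thus contribute at most 1 to the regret.

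**Step 2: optimism.** Let $\omega_{sa}$ be the noise term in (1), and condition on $\mathcal F_k$ within $\mathcal A_k$. The covariance of $\omega$ dominates $\mathrm{diag}(3H^2/(N_{sa}+\beta))$. So $\omega$ has the law of $\omega'+\omega''$, where the two summands are independent centered Gaussians and $\omega'$ has that diagonal covariance. Since $V_k(s)$ is convex in $\omega$, dropping $\omega''$ cannot increase its mean.

Now replace the backups (1), with noise $\omega'$, by the true backups one stage at a time, starting from the last. At stage $\tau$, condition on the true transitions at later stages and the noise at earlier stages. The initial value is an increasing convex function of the stage-$\tau$ action values. These values are independent both before and after the replacement. The second fact applies to each of them, because $r+V^\star\in[0,H]$ and the prior mean is $H$. So no replacement increases the expected initial value, and
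$$\mathbb E[V_k(s_{k,0})-V^\star(s_{k,0})\mid\mathcal F_k]\ge0\quad\text{on }\mathcal A_k .$$

**Step 3: on-policy error.** Let $\bar\omega$ be the maximum of $\mathbf 1_{\mathcal A_k}|\omega_{sa}|\sqrt{N_{sa}+\beta}$ over all pairs and all $k\le K$. On $\mathcal A_k$, each normalized noise is conditionally Gaussian with variance at most $9H^2$. Thus $\mathbb E\bar\omega=O(H\sqrt L)$. On $\mathcal A_k$, (1) also gives $V_k\ge-H\bar\omega/\sqrt\beta$.

Write $V_k(s_{k,0})$ minus the episode's return as the sum of the terms $Q_k(s,a)-r-V_k(s')$ along the trajectory. Condition on $\mathcal F_k$, the current indices and the trajectory up to $(s,a)$. Since the posterior is independent across stages, $s'$ has law $(\beta\bar P_{sa}(s')+N_{sas'})/(N_{sa}+\beta)$. The conditional mean of the term is therefore
$$\omega_{sa}+\frac{\beta\sum_{s'}\bar P_{sa}(s')(H-r-V_k(s'))}{N_{sa}+\beta}\le\frac{\bar\omega}{\sqrt{N_{sa}+\beta}}+\frac{\beta H+\sqrt\beta H\bar\omega}{N_{sa}+\beta}.$$
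Summing over all visited pairs, we have deterministically
$$\sum(N_{sa}+\beta)^{-1/2}\le2H\sqrt{SAK},\qquad\sum(N_{sa}+\beta)^{-1}\le SAHL .$$
Taking expectations and using Steps 1 and 2 proves the theorem. ∎
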